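\documentclass[12pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsthm,amsmath}

\newcommand\x{\mathbf x}
\newcommand\y{\mathbf y}
\newcommand\bY{\mathbf Y}
\newcommand\one{\mathbf 1}
\newcommand\e{\mathbb E}
\newcommand\p{\mathbb P}
\newcommand\cov{\mathrm{Cov}}
\newcommand\var{\mathrm{Var}}
\newcommand\tr{\mathrm{tr}\,}
\newcommand\W{\mathcal W}
\newcommand\eps{\varepsilon}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
\Large Exact covariance decay conditions for the Marchenko--Pastur theorem
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let a non-increasing sequence $\varphi_k$ bound the covariances, at distance $k$, of products of at most four terms of a random sequence. Assume bounded fourth moments, covariances of squares bounded above by a null sequence, and bounded population covariance matrices with a limiting spectrum. Yaskov derived the Marchenko--Pastur equation when $\sum k\varphi_k<\infty$ and the bounds for squares are summable. We prove that it holds for the initial segments of all such sequences if and only if $\sum_{1/\varphi_p\le k\le p}\varphi_k^2\to0$. The critical rate is thus $(k\log k)^{-1/2}$. For $p$-dimensional linear images of $O(p^\gamma)$ orthonormal terms, $\gamma\ge1$, the exact condition is $\varphi_k=o(k^{1/\gamma-2})$. Whenever $k\varphi_k$ is unbounded, we also construct a strictly stationary ergodic sequence of signs for which the law fails after suitable $p\times 2p$ linear maps.
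\end{abstract}

\section{Introduction}
The limiting spectrum of a sample covariance matrix with independent columns is commonly found from a law of large numbers for quadratic forms (see Bai and Zhou \cite{BZ}). For columns generated by a weakly dependent sequence, Yaskov \cite{Y1} obtained such a law from bounds $\varphi_k$ on the covariances of products of at most four variables. His Theorem 3.1 gives the Marchenko--Pastur equation under $\sum k\varphi_k<\infty$. It covers both segments of the sequence and linear images of an orthonormal sequence.

Several other sufficient conditions are known. O'Rourke \cite{OR} treats nearly isotropic vectors in $\mathbb R^p$ whose mixed fourth moments at distinct indices are uniformly $o(1/p)$. Boedihardjo \cite{Bo} assumes bounded fourth moments of all one-dimensional marginals. No rate is needed if conditional expectations given the remote past are controlled (see Merlev\`ede and Peligrad \cite{MP} and Proposition 2.3 in Yaskov \cite{Y2}). In the opposite direction, Fleermann and Heiny \cite{FH} found the limit of the moment method for Gaussian matrices with uniformly small correlations. We know of no earlier necessary condition on $\varphi_k$ for the limiting spectrum.

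Here we find how far the assumption $\sum k\varphi_k<\infty$ can be relaxed. The two cases of Yaskov's theorem have different answers. For segments, the critical rate is $(k\log k)^{-1/2}$, and it becomes $k^{-1/2}$ under weak stationarity. For linear images of $O(p^\gamma)$ orthonormal terms, it is $k^{1/\gamma-2}$. These rates come from criteria that are necessary and sufficient for every non-increasing $\varphi$. We also show that, for $\gamma=1$, strict stationarity and ergodicity do not allow any bound with $k\varphi_k$ unbounded. This last example is built from bent functions.

Section 2 states the results. Section 3 applies them to concrete rates and to quadratic forms. The proofs are collected in Section 4.

\section{Main results}
Fix non-negative numbers $\varphi_1\ge\varphi_2\ge\ldots$ Let $\W(\varphi)$ be the class of centred sequences $X=(X_k)_{k\ge1}$ with $\e X_k^2\le1$ and $\Phi_0=\sup_k\e X_k^4<\infty$ such that, for $i<j<k<l$,
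\begin{equation}\label{c1}
|\cov(X_i,X_jX_kX_l)|\le\varphi_{j-i},\qquad|\cov(X_iX_jX_k,X_l)|\le\varphi_{l-k},
\end{equation}
\begin{equation}\label{c2}
|\cov(X_iX_j,X_kX_l)|\le\varphi_{k-j},\qquad|\cov(X_i,X_j)|\le\varphi_{j-i},
\end{equation}
\begin{equation}\label{c3}
\cov(X_i^2,X_j^2)\le\phi_{j-i}\quad\text{for some non-negative }\phi_k\to0 .
\end{equation}
These are the conditions of \cite{Y1}, where $k\varphi_k$ and $\phi_k$ are further assumed to be summable. Put $\x_p=(X_1,\ldots,X_p)^\top$.

Call centred random vectors $\y_p\in\mathbb R^p$, $p\ge1$, \emph{admissible} if the matrices $\Sigma_p=\e\y_p\y_p^\top$ have bounded spectral norms and their empirical spectral distributions converge weakly to some $P$. Let $\bY_{pn}$ consist of $n$ independent columns distributed as $\y_p$. For $c>0$, let $F_{c,P}$ be the law whose Stieltjes transform solves the Marchenko--Pastur equation
\[m(z)=\int\frac{P(d\lambda)}{\lambda(1-c-czm(z))-z},\qquad \mathrm{Im}\,z>0.\]
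We say that $(\y_p)$ satisfies (MP) if, whenever $p(n)/n\to c>0$, the empirical spectral distribution of $n^{-1}\bY_{pn}\bY_{pn}^\top$ converges weakly to $F_{c,P}$ almost surely.

Our first theorem concerns $\y_p=\x_p$. Define
\[\rho_p=\sum_{1/\varphi_p\le k\le p}\varphi_k^2,\]
where $1/0=\infty$ and an empty sum is zero.

\begin{theorem}\label{t1}
$(a)$ Property {\rm(MP)} holds for all admissible $(\x_p)$ with $X\in\W(\varphi)$ if and only if $\rho_p\to0$.

$(b)$ It holds for all admissible $(\x_p)$ with weakly stationary $X\in\W(\varphi)$ if and only if $\sqrt k\,\varphi_k\to0$. When this condition fails, there is an orthonormal counterexample.
\end{theorem}

The lower limit in $\rho_p$ has a simple meaning. Quadratic forms of bandwidth $b$ concentrate as long as $b\varphi_p$ is small. The condition $\rho_p\to0$ forces $\Sigma_p$ to have negligible Frobenius mass outside such a band.

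Now let $X$ be orthonormal and $\y_p=\Gamma_p\x_{d_p}$ for non-random $p\times d_p$ matrices $\Gamma_p$.

\begin{theorem}\label{t2}
$(a)$ Let $1\le\gamma<\infty$. Property {\rm(MP)} holds for all orthonormal $X\in\W(\varphi)$ and all admissible $\y_p=\Gamma_p\x_{d_p}$ with $d_p=O(p^\gamma)$ if and only if $k^{2-1/\gamma}\varphi_k\to0$.

$(b)$ If $k^2\varphi_k$ is unbounded, then {\rm(MP)} fails for some orthonormal $X\in\W(\varphi)$ and some admissible $\y_p=\Gamma_p\x_{d_p}$ with finite $d_p$.

The counterexamples in $(a)$ and $(b)$ have $\Sigma_p=I_p$.
\end{theorem}

Part $(b)$ shows that Theorem 3.1 of \cite{Y1}, which puts no restriction on $d_p$, cannot be extended beyond $\varphi_k=O(k^{-2})$. All our counterexamples satisfy \eqref{c3} with $\phi_k=0$, so the failure is never due to the squares.

The examples for Theorems \ref{t1} and \ref{t2} place different scales on different parts of the time axis. A stationary example has to carry all scales at the same place. This is still possible, at an arbitrarily small cost in the rate.

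\begin{theorem}\label{t3}
Suppose that $k\varphi_k$ is unbounded. Then there is a strictly stationary ergodic sequence $X$ of centred, uncorrelated $\pm1$ variables with
\[|\e X_iX_jX_kX_l|\le\varphi_{l-i},\qquad i<j<k<l,\]
and there are $p\times2p$ matrices $\Gamma_p$ with orthonormal rows such that $\y_p=\Gamma_p\x_{2p}$ satisfies
\[\limsup_{p\to\infty}\p(\|\y_p\|^2\le p/2)\ge1/400.\]
In particular, $X\in\W(\varphi)$, $\Sigma_p=I_p$, and {\rm(MP)} fails.
\end{theorem}

\begin{remark}\rm
In every example the failure occurs for $p=n$ along a subsequence. For strictly stationary sequences, Theorems \ref{t2} and \ref{t3} leave open the case $d_p=O(p)$ with $0<\limsup k\varphi_k<\infty$. We also do not decide whether Theorem \ref{t1}$(b)$ remains sharp under strict stationarity.
\end{remark}

\section{Applications}
We first evaluate the criteria for the usual scale of rates.

\begin{corollary}\label{k1}
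Let $\varphi_k=ak^{-\alpha}\log^{-\beta}(k+1)$ with $a,\alpha>0$ and $\beta\ge0$. Then {\rm(MP)} holds throughout the class considered
\begin{itemize}
\item in Theorem \ref{t1}$(a)$ if and only if $\alpha>1/2$, or $\alpha=1/2$ and $\beta>1/2$;
\item in Theorem \ref{t1}$(b)$ if and only if $\alpha>1/2$, or $\alpha=1/2$ and $\beta>0$;
\item in Theorem \ref{t2}$(a)$ if and only if $\alpha>2-1/\gamma$, or $\alpha=2-1/\gamma$ and $\beta>0$.
\end{itemize}
\end{corollary}

The second application is the law of large numbers for quadratic forms.

\begin{corollary}\label{k2}
We have $\sup_{\|A\|\le1}\var(\x_p^\top A\x_p)=o(p^2)$ for all $X\in\W(\varphi)$ if and only if $k\varphi_k\to0$. If $k\varphi_k$ is unbounded, then there are a strictly stationary ergodic $X\in\W(\varphi)$ and orthogonal projections $A_p$ such that $(\x_p^\top A_p\x_p-\e\x_p^\top A_p\x_p)/p$ does not tend to zero in probability.
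\end{corollary}

Thus, for $\varphi_k=k^{-\alpha}$ with $1/2<\alpha\le1$, quadratic forms may fail to concentrate, although (MP) holds for all admissible $(\x_p)$.

\section{Proofs}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the trace norm. Put $M=\sup_p\|\Sigma_p\|$. Constants $C$ may change from line to line. We use three known results.

\smallskip
(A) \cite[Theorem 2.1]{Y1}, applied to $X_1,\ldots,X_d,0,0,\ldots$ Let $X\in\W(\varphi)$ and $\Psi_d=\Phi_0+\sum_{k<d}k\varphi_k$. Then, for all $a\in\mathbb R^d$ and all $A$ with zero diagonal,
\[\e(a^\top\x_d)^4\le C\Psi_d\|a\|^4,\qquad\var(\x_d^\top A\x_d)\le C\Psi_d\|A\|_F^2 .\]

(B) \cite[Theorem 1.1]{BZ}. Admissible vectors satisfy (MP) if $\var(\y_p^\top A_p\y_p)=o(p^2)$ whenever $\|A_p\|=O(1)$. This includes admissible Gaussian vectors.

\smallskip
(C) \cite[Lemma 3.2]{Y2}. If $\Sigma_p=I_p$ and (MP) holds, then $\|\y_p\|^2/p\to1$ in probability.

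\smallskip
We also need that, uniformly over finite families $|t_i|\le1$ with $\sum|t_i|\le p$,
\begin{equation}\label{diag}
\var\Big(\sum_it_iX_i^2\Big)=o(p^2).
\end{equation}
Indeed, we may treat positive and negative $t_i$ separately. For $t_i\ge0$ and any $L$, condition \eqref{c3} bounds the variance by $(2L+1)\Phi_0p+p^2\sup_{k>L}\phi_k$.

The next lemma is a variant of the standard leave-one-out argument. It requires concentration only for the resolvents of $\Sigma_p$.

\begin{lemma}\label{mp}
Let $\y=\y_p$ be admissible, $\Sigma=\Sigma_p$, and let $\y'$ be an independent copy of $\y$. Then {\rm(MP)} holds if

$(i)$ $\e(\y^\top\y')^4=o(p^3)$;

$(ii)$ $\e|\y^\top R\y-\tr\Sigma R|=o(p)$ for $R=(\alpha_p\Sigma+tI)^{-1}$, all $t>0$, and all $\alpha_p\in[0,1]$.
\end{lemma}

\noindent{\bf Proof.} Let $y_1,\ldots,y_n$ be the columns, $S=n^{-1}\sum y_ky_k^\top$, and $G=(S+tI)^{-1}$. Define $G_1$ and $G_{12}$ by omitting $y_1$ and $y_1,y_2$, respectively. Put $\bar G=\e G_1$ and note that $\|G-G_1\|_*\le1/t$.

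For the tensor $\mathcal M=\e\y^{\otimes4}$ and a non-random matrix $B$,
\[\e(\y^\top B\y')^4=\langle\mathcal M,B^{\otimes4}\mathcal M\rangle\le\|B\|^4\langle\mathcal M,\mathcal M\rangle=\|B\|^4\,\e(\y^\top\y')^4 .\]
Apply the Efron--Stein inequality \cite[Theorem 3.1]{BLM} given $y_1$, and then the Sherman--Morrison formula. By $(i)$,
\begin{equation}\label{es}
\e\big(y_1^\top(G_1-\bar G)y_1\big)^2\le n\,\e\big(y_1^\top(G_1-G_{12})y_1\big)^2\le n^{-1}\e(y_1^\top G_{12}y_2)^4=o(p^2).
\end{equation}

By continuity, there is $\alpha\in(0,1]$ such that $\alpha^{-1}=1+n^{-1}\tr\Sigma R$ for $R=(\alpha\Sigma+tI)^{-1}$. Put $\beta^{-1}=1+n^{-1}y_1^\top G_1y_1$. Since $G-R=G(\alpha\Sigma-S)R$ and $\e GS=\e\beta G_1y_1y_1^\top$, we have
\[\e G-R=\e\big[(\alpha-\beta)G_1y_1y_1^\top\big]R+\alpha(\e G-\bar G)\Sigma R .\]
Let $\delta=\|\bar G-R\|_*$. Using $|\alpha-\beta|\le1$ and $(ii)$ with $\alpha_p=0$, we get
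\[\delta\le t^{-2}\e|\alpha-\beta|\,\|y_1\|^2+O(1)\le t^{-2}Mp\,\e|\alpha-\beta|+o(p).\]
Every symmetric non-random $D$ satisfies $\e|\y^\top D\y|\le M\|D\|_*$. Hence \eqref{es} and $(ii)$ give
\[n\,\e|\alpha-\beta|\le\e|y_1^\top G_1y_1-\tr\Sigma R|\le M\delta+o(p).\]
Thus $\delta=o(p)$, and $\e\,\tr G=\tr R+o(p)$, whenever $t^2>2M^2\sup_np/n$.

Gaussian vectors with covariance $\Sigma$ satisfy $(i)$ and $(ii)$ and lead to the same $R$. So (B) implies $p^{-1}\e\,\tr G\to\int(\lambda+t)^{-1}dF_{c,P}$ for all large $t$. Replacing one column changes $\tr G$ by at most $1/t$. By the bounded differences inequality and the Borel--Cantelli lemma, $p^{-1}\tr G$ has the same limit almost surely for all large rational $t$. These values determine $F_{c,P}$. Q.e.d.

\medskip
\noindent{\bf Proof of Theorem \ref{t1} (sufficiency).} If $p\varphi_p\ge2$, then $\rho_p\ge p\varphi_p^2/2$. Otherwise, $p\varphi_p^2\le4/p$. Hence $k\varphi_k^2\to0$ in both parts of the theorem. We check the conditions of Lemma \ref{mp}.

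{\it Condition $(i)$.} We have $\e(\x_p^\top\x_p')^4=\sum_{i,j,k,l\le p}(\e X_iX_jX_kX_l)^2$. If $i<j<k<l$ and $g$ is the largest of the three gaps, then \eqref{c1} and \eqref{c2} give
\[|\e X_iX_jX_kX_l|\le\varphi_g+|\Sigma_{ij}\Sigma_{kl}|.\]
At most $3pg^2$ such quadruples have largest gap $g$. So distinct indices contribute at most $Cp\sum_{g\le p}g^2\varphi_g^2+C\|\Sigma\|_F^4=o(p^3)$.

The other terms contribute at most $6\sum_i\|B_i\|_F^2$, where $B_i=\e X_i^2\x_p\x_p^\top$. This matrix is positive semi-definite and $\tr B_i\le\Phi_0p$. By (A) and the Cauchy--Schwarz inequality, $\|B_i\|\le(C\Phi_0\Psi_p)^{1/2}=O(p^{3/4})$. These terms therefore sum to $O(p^{11/4})$.

{\it Condition $(ii)$.} Fix $\eps\in(0,1)$ and put
\[q=\lceil\eps p\rceil,\qquad b=\lfloor\eps\min\{p,1/\varphi_q\}\rfloor\to\infty.\]
Split $\{1,\ldots,p\}$ into consecutive intervals of length $b$, the last one possibly shorter. Let $\Sigma'$ be the corresponding block-diagonal part of $\Sigma$. At most $p\min\{1,k/b\}$ pairs $(i,i+k)$ are separated by the partition. Therefore
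\[\frac{\|\Sigma-\Sigma'\|_F^2}{2p}\le\frac1b\sum_{k\le b}k\varphi_k^2+\sum_{b<k\le p}\varphi_k^2\le o(1)+\frac{b+1}{\eps}\varphi_b^2+\rho_q+p\varphi_q^2 .\]
The last three terms account for $k<1/\varphi_q$, for $1/\varphi_q\le k\le q$, and for $k>q$. In part $(a)$ the right-hand side tends to zero.

In part $(b)$, let $r_k$ be the autocovariances. Each row of $\Sigma_p$ has norm at most $M$, so $\sum r_k^2<\infty$. The left-hand side is at most $\sum_k\min\{1,k/b\}r_k^2$, which also tends to zero.

In both cases $R'=(\alpha_p\Sigma'+tI)^{-1}$ satisfies
\[\|R-R'\|_*\le\sqrt p\,t^{-2}\|\Sigma-\Sigma'\|_F=o(p).\]
It is thus enough to bound $\var(\x_p^\top B\x_p)$ for the block-diagonal matrix $B=tR'$, which has norm at most one. Its diagonal is handled by \eqref{diag}.

The off-diagonal part gives a sum of at most $2p/b$ forms $Q_a$, one for each interval. We have $\e Q_a^2\le4\Phi_0b^2$, and the absolute values of the coefficients of $Q_a$ sum to at most $b^{3/2}$. For intervals at distance at least $q$, \eqref{c2} gives $|\cov(Q_a,Q_{a'})|\le b^3\varphi_q$. Each interval has at most $2q/b+3$ closer ones. Consequently, for large $p$,
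\[\var\Big(\sum_aQ_a\Big)\le C\Phi_0p(q+b)+4p^2b\varphi_q\le C(1+\Phi_0)\eps p^2 .\]
Since $\eps$ is arbitrary, $(ii)$ follows. Q.e.d.

\medskip
\noindent{\bf Proof of Theorem \ref{t2} (sufficiency).} Let $\|A\|\le1$ and $B=\Gamma_p^\top A\Gamma_p$. Since $\Gamma_p\Gamma_p^\top=\Sigma_p$, the matrix $B$ has norm at most $M$ and rank at most $p$. Hence $\|B\|_F^2\le M^2p$ and $\sum|B_{ii}|\le Mp$. By (A) and \eqref{diag},
\begin{equation}\label{lln}
\var(\y_p^\top A\y_p)\le CM^2\Psi_{d_p}p+o(p^2).
\end{equation}
If $k^{2-1/\gamma}\varphi_k\to0$ and $d_p=O(p^\gamma)$, then $\Psi_{d_p}=o(p)$. Now apply (B). Q.e.d.

\medskip
The counterexamples rest on the next three lemmas. A random vector $Z$ is called symmetric if $Z$ and $-Z$ have the same law.

\begin{lemma}\label{cat}
Let $X$ be a concatenation of independent symmetric blocks, with unit variances and bounded fourth moments. Suppose that, within each block and for $i<j<k<l$,
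\[|\e X_iX_j|\le\varphi_{j-i},\quad|\e X_iX_jX_kX_l|+|\e X_iX_j\,\e X_kX_l|\le\varphi_{l-i},\quad\cov(X_i^2,X_j^2)\le0.\]
Then $X\in\W(\varphi)$ with $\phi_k=0$.
\end{lemma}

\noindent{\bf Proof.} Only quadruples meeting several blocks need a check. If some block contains an odd number of the indices, the three covariances of four variables in \eqref{c1}--\eqref{c2} vanish. Otherwise, $i,j$ lie in one block and $k,l$ in another. Then $\cov(X_iX_j,X_kX_l)=0$ and $|\e X_iX_jX_kX_l|\le\min\{\varphi_{j-i},\varphi_{l-k}\}$. Q.e.d.

\begin{lemma}\label{rank}
Let $(\y_p)$ be admissible and let $P$ be supported in $[a,\infty)$ for some $a>0$. If $\p(\mathrm{rank}\,\bY_{nn}\le(1-\eps)n)\to1$ along a subsequence for some $\eps>0$, then {\rm(MP)} fails.
\end{lemma}

\noindent{\bf Proof.} Compare Gaussian sample covariance matrices with population spectra $P$ and $\delta_a$. This shows that $F_{1,P}$ stochastically dominates the standard Marchenko--Pastur law with $c=1$, scaled by $a$. So $F_{1,P}(\{0\})=0$. Since $\{0\}$ is closed, (MP) would give $n^{-1}\mathrm{rank}\,\bY_{nn}\to1$ almost surely. Q.e.d.

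\medskip
The third lemma develops the mixture of two Gaussian laws on complementary subspaces that appears in Adamczak \cite{Ad} (see also \cite{Y2}). We add a third component to control the squares.

\begin{lemma}\label{mix}
Let $U$ be a symmetric matrix with zero diagonal and $\|U\|\le1$, and put $u=\max|U_{ij}|$. Let $\pi_+,\pi_-,\pi_0$ be positive and sum to one. Put $\nu=\lceil4/\pi_0\rceil$ and assume that $\nu u^2\le1$. Then there is a symmetric vector $Z$ that lies in the range of $I\pm U$ with probability at least $\pi_\pm$ and satisfies, for distinct indices,
\begin{gather*}
\e ZZ^\top=I+(\pi_+-\pi_-)U,\qquad\e Z_i^4\le3+2^\nu,\qquad\cov(Z_i^2,Z_j^2)\le0,\\
|\e Z_iZ_jZ_kZ_l|+|\e Z_iZ_j\,\e Z_kZ_l|\le4(1-\pi_0)u^2 .
\end{gather*}
\end{lemma}

\noindent{\bf Proof.} Since $0\le(I+U)/2\le I$, there is a determinantal random set $\mathcal S$ with this kernel (see Lyons \cite{Ly}). It satisfies $\p(i\in\mathcal S)=1/2$ and $\p(i,j\in\mathcal S)=(1-U_{ij}^2)/4$. With probability $\pi_\pm$, take $Z\sim\mathcal N(0,I\pm U)$. With probability $\pi_0$, take
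\[Z_i=2^{\nu/2}\sigma_i\,1(i\in\mathcal S_1\cap\ldots\cap\mathcal S_\nu),\]
where the symmetric signs $\sigma_i$ and the copies $\mathcal S_r$ of $\mathcal S$ are all independent. As $(1-x)^\nu\le1-\nu x/2$ for $0\le\nu x\le1$,
\[\e Z_i^2Z_j^2=(1-\pi_0)(1+2U_{ij}^2)+\pi_0(1-U_{ij}^2)^\nu\le1 .\]
The other claims follow from Wick's formula and $(\pi_+-\pi_-)^2\le1-\pi_0$. Q.e.d.

\medskip
Below we use the symmetric orthogonal matrices
\[H=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad\widetilde H=\frac1{\sqrt2}\begin{pmatrix}-1&1\\1&1\end{pmatrix},\qquad E=\begin{pmatrix}0&1\\1&0\end{pmatrix}.\]
Note that $H\widetilde H=-\widetilde HH$.

\medskip
\noindent{\bf Proof of Theorem \ref{t1} (necessity).} {\it Case 1: $\limsup\sqrt k\,\varphi_k>0$.} By monotonicity and Bertrand's postulate, there are $\eta\in(0,1)$ and infinitely many odd primes $q$ with $\varphi_q\ge\eta q^{-1/2}$. We use Paley's construction of orthogonal matrices.

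Let $\chi$ be the quadratic character of $\mathbb F_q$, and set $\chi(a+\infty)=1$. Take $\tau$ uniform on $\mathbb F_q\cup\{\infty\}$ and an independent symmetric sign $\sigma$. Put
\[Z_a=\sigma\sqrt{1+1/q}\;\chi(a+\tau),\qquad a\in\mathbb F_q.\]
These variables are orthonormal because $\sum_{t\in\mathbb F_q}\chi((a+t)(b+t))=-1$ for $a\ne b$. At most one of them vanishes, so their squares are negatively correlated. Weil's bound \cite[Theorem 5.41]{LN} gives $|\sum_t\chi(f(t))|\le3\sqrt q$ for a monic quartic $f$ with distinct roots. Hence mixed fourth moments at distinct indices are at most $8q^{-1/2}$ in absolute value.

Form a block of length $q$ that equals $Z$ with probability $\theta=\eta/8$ and consists of independent symmetric signs otherwise. Concatenate independent blocks with $q$ growing so fast that the length $r$ preceding each block is $o(q)$. By Lemma \ref{cat}, the result is an orthonormal sequence in $\W(\varphi)$.

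Take $p=n=r+q$. With probability tending to one, $(\theta+o(1))n$ columns use $Z$ in their last block, and they show $(1-e^{-\theta}+o(1))n$ different values of $\tau$. Columns with the same $\tau$ agree up to sign in the last $q$ rows. Thus the rank is at most $(1-\theta+1-e^{-\theta}+o(1))n$. Since $1-e^{-\theta}<\theta$, Lemma \ref{rank} applies. This completes the proof of part $(b)$.

{\it Case 2: $\sqrt k\,\varphi_k\to0$, but $\rho_p\ge2\eta>0$ for infinitely many $p$.} Consider only such $p$. All $\varphi_k$ are positive, and $b=1/\varphi_p\to\infty$. For each $\eps>0$ we have $\sum_{\eps p<k\le p}\varphi_k^2\to0$. So there is $\ell=o(p)$ with $\sum_{b\le k\le\ell}\varphi_k^2\ge\eta$ for large $p$. It follows that
\[\sum_{j:\ b/2<2^j\le\ell}2^j\varphi_{2^j}^2\ge\eta .\]
Group these $j$ by the value of $\lfloor\log_2\varphi_{2^j}\rfloor$. Let $J$ consist of the largest element of each group. Summing geometric series, we obtain
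\begin{equation}\label{thin}
w:=\sum_{j\in J}2^j\varphi_{2^j}^2\ge\frac\eta8,\qquad\sum_{j\in J,\ 2^j\ge k}\varphi_{2^j}\le4\varphi_k\quad(k\ge1).
\end{equation}

Let $L=2^{\max J}$. For $j\in J$, consider the $L\times L$ matrices of Jordan--Wigner type
\[P_j=I_{L/2^j}\otimes\widetilde H\otimes H^{\otimes(j-2)}\otimes E .\]
They are symmetric, have zero diagonals, square to $I$, and anticommute pairwise. The entries of $P_j$ are at most $2^{-(j-1)/2}$ in absolute value and vanish at distance $2^j$ or more from the diagonal. Hence
\[V=w^{-1/2}\sum_{j\in J}2^{j/2}\varphi_{2^j}P_j\]
is symmetric, has zero diagonal, and satisfies $V^2=I$. By \eqref{thin},
\begin{equation}\label{V}
|V_{ik}|\le16\eta^{-1/2}\min\{\varphi_{|i-k|},\varphi_{\lceil b/2\rceil}\},\qquad i\ne k.
\end{equation}

Let $U$ be block-diagonal with $\lfloor p/L\rfloor$ copies of $V$. Its size $d$ satisfies $d\le p$ and $d/p\to1$. By \eqref{V}, $u^2=o(1/b)=o(\varphi_p)$. Fix $\theta>0$ with $3\theta\le\min\{\varphi_1,1/2\}$ and $48\theta\le\sqrt\eta$. Apply Lemma \ref{mix} with
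\[\pi_+=\tfrac12+\theta,\qquad\pi_-=\tfrac12-2\theta,\qquad\pi_0=\theta.\]
For large $p$, the resulting block meets the conditions of Lemma \ref{cat}. Its covariance matrix is $I+3\theta U$.

Place this block right after position $r=2\lceil\sqrt{Lp}\,\rceil$, so that $L=o(r)$ and $r=o(p)$. Do this independently along a sequence of $p$ so sparse that the blocks are disjoint. Fill the gaps, which have even length, with independent symmetric pairs of signs with correlation $3\theta$. Then $X\in\W(\varphi)$.

Each $\Sigma_m$ is block-diagonal with norm at most two. Its complete blocks have the eigenvalues $1\pm3\theta$ in equal numbers, and its incomplete block has size $o(m)$. So $(\x_m)$ is admissible with $P=(\delta_{1-3\theta}+\delta_{1+3\theta})/2$.

Take $m=n=r+d$. With probability tending to one, at least $(\frac12+\theta-o(1))n$ columns lie in a fixed subspace of dimension $r+d/2$. The rank is then at most $(1-\theta+o(1))n$, and Lemma \ref{rank} applies. Q.e.d.

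\medskip
\noindent{\bf Proof of Theorem \ref{t2} (necessity in $(a)$, and $(b)$).} We first find $\eta\in(0,1]$ and pairs $(p,d)$ of powers of two with
\[p\to\infty,\qquad2p\le d,\qquad\varphi_d\ge\eta p/d^2 .\]
In $(a)$, monotonicity gives infinitely many powers of two $d$ with $\varphi_d\ge\eta d^{1/\gamma-2}$. Let $p$ be the largest power of two not exceeding $d^{1/\gamma}/2$, so that $d\le(4p)^\gamma$. In $(b)$, $d^2\varphi_d\to\infty$ along some powers of two. Let $p$ be the largest power of two not exceeding $\min\{d/2,d^2\varphi_d\}$.

With $L=d/(2p)$ and $\one_L=(1,\ldots,1)^\top$, put
\[U=H^{\otimes\log_2p}\otimes E\otimes L^{-1}\one_L\one_L^\top .\]
This matrix has zero diagonal and $u^2=4p/d^2$. Its non-zero eigenvalues are $1$ and $-1$, each of multiplicity $p$. Apply Lemma \ref{mix} with $\pi_\pm=\theta/2$, where $\theta=\eta/16$. The resulting block is orthonormal, and $4\theta u^2\le\varphi_d$.

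Concatenate independent blocks along a subsequence so sparse that the values of $p$ are distinct and the length preceding each block is at most its $d$. By Lemma \ref{cat}, $X\in\W(\varphi)$. For the selected $p$, let $\y_p$ list the inner products of the block with an orthonormal basis of $\ker(I-U)$. For other $p$, let $\y_p=\x_p$. Then $\Sigma_p=I_p$, and $d_p=O(p^\gamma)$ in $(a)$. For the selected $p$ we have $\p(\y_p=0)\ge\theta/2$. Lemma \ref{rank} finishes the proof. Q.e.d.

\medskip
For Theorem \ref{t3}, we add dependence on a long scale without changing the law of short blocks. Nested blocks were used in stationary counterexamples to the central limit theorem (e.g., see Bradley and Pruss \cite{BP}). Our coupling is a randomised vector-valued form of the Maiorana--McFarland bent functions \cite{Mc}. We arrange it along a cycle using the relation between the Walsh transform and maximal-length sequences \cite{CL}.

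Call a law on $\{\pm1\}^m$ \emph{balanced} if it is symmetric and its coordinates are orthonormal.

\begin{lemma}\label{bent}
Let $\mu$ be a balanced law on $\{\pm1\}^m$, $Q=2^h\ge16$, $N=Q^2$, and $T=(N-1)m$. There is a vector $Z=(z,z')\in\{\pm1\}^T\times\{\pm1\}^T$ with a balanced law and the following properties, where $C_m$ depends only on $m$.

$(a)$ Each of the $2(N-1)$ consecutive sub-blocks of length $m$ has law $\mu$. The joint law of any two is within $C_m/Q$ of $\mu\otimes\mu$ in total variation.

$(b)$ $|\e Z_iZ_jZ_kZ_l|\le C_m/N$ for distinct indices that are not all in one sub-block.

$(c)$ There is a non-random orthogonal circulant matrix $O$ such that $\|Oz+z'\|\le3\sqrt T/Q$ with probability at least $1/2$.
\end{lemma}

\noindent{\bf Proof.} {\it Construction.} Let $\psi(v)=(-1)^{\mathrm{Tr}\,v}$ on the field $\mathbb F_N$. For $f:\mathbb F_N\to\mathbb R^m$, put
\[\hat f(\xi)=Q^{-1}\sum_v\psi(v\xi)f(v).\]
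Take a random list of $Q$ vectors in which the number of occurrences of each $g\in\{\pm1\}^m$ has mean $Q\mu(g)$ and differs from it by less than one. For example, evaluate a quantile function of $\mu$ at $(t-\zeta)/Q$, $t=1,\ldots,Q$, with $\zeta$ uniform on $(0,1)$.

Independently, choose a uniform $\mathbb F_2$-subspace $W\subset\mathbb F_N$ of dimension $h$. Let $W^\perp=\{\xi:\psi(w\xi)=1\text{ for all }w\in W\}$. Both subspaces have $Q$ cosets. Given these objects, choose independently
\begin{itemize}
\item a uniform assignment $A\mapsto g_A$ of the list to the cosets of $W$;
\item a uniform bijection $\pi$ from the cosets of $W$ to those of $W^\perp$;
\item independent symmetric signs $\sigma_A$.
\end{itemize}
Pick $v_A\in A$ and $\xi_A\in\pi(A)$, and define
\[f(v)=\sigma_A\psi(v\xi_A)g_A,\qquad v\in A .\]
Another choice of $\xi_A$ only changes $\sigma_A$ by a sign. Summing over each coset gives
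\[\hat f(\xi)=\sigma_A\psi(v_A\xi_A)\,\psi(v_A\xi)g_A,\qquad\xi\in\pi(A).\]
This is the same construction with $W^\perp$ and $\pi^{-1}$ in place of $W$ and $\pi$. So $\hat f$ has the law of $f$. Let $\omega$ generate $\mathbb F_N^*$ and let $\epsilon$ be a further independent symmetric sign. Put
\[z=(f(\omega^a))_{a=0}^{N-2},\qquad z'=\epsilon\,(\hat f(\omega^{-a}))_{a=0}^{N-2}.\]

{\it Property $(a)$.} Each sub-block is a uniformly chosen entry of the list times a symmetric sign. Two given sub-blocks use the same entry with probability at most $1/Q$. Otherwise, they are drawn without replacement and carry independent signs. The empirical law of the list is within $2^m/Q$ of $\mu$, and $(a)$ follows.

{\it Property $(b)$.} Multiplying $f(v)$ by $\psi(v\xi)$ translates $\pi$ and so preserves the law of $f$. Hence $\e f(v)f(v')^\top=0$ for $v\ne v'$. Together with the signs $\sigma_A$ and $\epsilon$, this shows that $Z$ is balanced.

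Fix coordinates $i_1,\ldots,i_4$ and put $\Lambda(v_1,\ldots,v_4)=\e\prod_{r=1}^4f_{i_r}(v_r)$. Let $\Lambda_0$ be the same moment for independent standard normal variables $f_i(v)$. By the invariance just noted, both vanish unless $v_1+v_2+v_3+v_4=0$. If all $v_r$ coincide, then $|\Lambda-\Lambda_0|\le4$. We claim that otherwise
\begin{equation}\label{wick}
|\Lambda-\Lambda_0|\le C_m/N .
\end{equation}

First let the $v_r$ be distinct with zero sum, so that $\Lambda_0=0$. Because of the signs $\sigma_A$, only two configurations contribute. The four points lie in one coset with probability
\[\frac{(Q-1)(Q-2)}{(N-1)(N-2)}\le\frac1N.\]
Alternatively, they form two pairs in different cosets $A$ and $A'$. Each of the three pairings has probability at most $1/(Q+1)$. The two pairs then have the same sum $w\in W\setminus\{0\}$. The function $\xi\mapsto\psi(w\xi)$ equals $1$ on exactly half of the cosets of $W^\perp$. Averaging over $\pi$ therefore produces the factor $\e\psi(w\xi_A)\psi(w\xi_{A'})=-1/(Q-1)$. Thus $|\Lambda|\le4/(N-1)$.

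Up to relabelling, the remaining case is $v_1=v_2\ne v_3=v_4$. Here $\Lambda_0=\delta_{i_1i_2}\delta_{i_3i_4}$. Write $\sum_Ag_A(i)g_A(j)=Q\delta_{ij}+D_{ij}$, where $\e D_{ij}=0$ and $|D_{ij}|\le2^m$. Put $\Delta=\e D_{i_1i_2}D_{i_3i_4}$ and $\kappa=\int\prod_rg(i_r)\,d\mu(g)$. The points $v_1$ and $v_3$ share a coset with probability $1/(Q+1)$. Hence
\[\Lambda=\frac\kappa{Q+1}+\frac Q{Q+1}\cdot\frac{N\Lambda_0+\Delta-Q\kappa}{Q(Q-1)}=\frac{N\Lambda_0+\Delta-\kappa}{N-1}.\]
This proves \eqref{wick}, and with it $(b)$ for four coordinates of $z$ or four coordinates of $z'$.

Moments with an odd number of factors from $z'$ vanish because of $\epsilon$. Finally, for $(v_1,i_1)\ne(v_2,i_2)$,
\[\e f_{i_1}(v_1)f_{i_2}(v_2)\hat f_{i_3}(\xi_3)\hat f_{i_4}(\xi_4)=\frac1N\sum_{v_3,v_4}\psi(v_3\xi_3+v_4\xi_4)\Lambda(v_1,\ldots,v_4).\]
At most $N$ terms are non-zero, and at most one has all $v_r$ equal. Also $\sum_{v_3,v_4}\Lambda_0\le2$. By \eqref{wick}, the absolute value of this moment is at most $(C_m+6)/N$. Enlarging $C_m$, we get $(b)$.

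{\it Property $(c)$.} The matrix $B=(Q^{-1}\psi(\omega^{b-a}))_{a,b=0}^{N-2}$ is circulant. Orthogonality of characters gives $BB^\top=I-N^{-1}\one\one^\top$ and $B\one=-Q^{-1}\one$. With $\lambda=1/(Q(Q-1))$, the matrix $B+\lambda\one\one^\top$ fixes $\one$ and is an isometry of $\one^\perp$. So
\[O=(B+\lambda\one\one^\top)\otimes I_m\]
is an orthogonal circulant matrix of size $T$. Moreover,
\[\sum_bB_{ab}f(\omega^b)=\hat f(\omega^{-a})-Q^{-1}f(0),\qquad\sum_bf(\omega^b)=Q\hat f(0)-f(0).\]
Hence every entry of $Oz-\epsilon z'$ is at most $1/Q+\lambda(Q+1)\le3/Q$ in absolute value. The event $\epsilon=-1$ gives $(c)$. Q.e.d.

\medskip
\noindent{\bf Proof of Theorem \ref{t3}.} Let $m_0=1$ and let $\mu_0$ be the law of a symmetric sign. Obtain $\mu_s$ from $\mu_{s-1}$ by Lemma \ref{bent}, with $N_s=Q_s^2$ and block length $m_s=2(N_s-1)m_{s-1}$. Choose $Q_s$ so that
\begin{equation}\label{choice}
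C_{m_{s-1}}/N_s\le\varphi_{m_s},\qquad C_{m_{s-1}}/Q_s\le1/s .
\end{equation}
This is possible because $\varphi$ is monotone, $k\varphi_k$ is unbounded, and consecutive candidates for $m_s$ have ratio at most five. By induction, Lemma \ref{bent}$(b)$ and \eqref{choice} give $|\e Z_iZ_jZ_kZ_l|\le\varphi_{l-i}$ for $Z\sim\mu_s$ and $i<j<k<l$.

Let $X^{(s)}$ be a two-sided concatenation of independent $\mu_s$-blocks, shifted by an independent uniform element of $\{0,\ldots,m_s-1\}$. It is strictly stationary and orthonormal. It obeys the same fourth moment bound, since such moments vanish across blocks.

For $s'\ge s$, the sequence $X^{(s')}$ splits into blocks of length $m_s$ on a uniformly shifted grid. Given the shift, each of these blocks has law $\mu_s$. So the laws of $w$ consecutive terms of $X^{(s)}$ and $X^{(s')}$ differ by at most $w/m_s$ in total variation. Hence $X^{(s)}$ converges in law to a strictly stationary sequence $X$ of signs with the stated moments. These imply $X\in\W(\varphi)$.

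{\it Ergodicity.} Let $F$ be a function of $w$ consecutive terms with $|F|\le1$. Let $\bar F_s$ be its mean over all windows inside a $\mu_s$-block. Up to $O(w/m_{s-1})$, this is a mean of bounded functions of the sub-blocks. So $\var\bar F_s\to0$ by Lemma \ref{bent}$(a)$ and \eqref{choice}.

For $s'\ge s$, consider the mean of $F$ over $L$ consecutive windows of $X^{(s')}$. Up to $O(m_s/L+w/m_s)$, it is a mean of variables distributed as $\bar F_s$. Its standard deviation is therefore at most $(\var\bar F_s)^{1/2}+O(m_s/L+w/m_s)$. Let $s'\to\infty$, $L\to\infty$, and $s\to\infty$, in this order. The time averages of $F$ under $X$ converge to a constant in $L_2$, so $X$ is ergodic.

{\it Failure of {\rm(MP)}.} For $p=m_s/2$, put $\Gamma_p=2^{-1/2}(O_s,I_p)$, where $O_s$ comes from Lemma \ref{bent}$(c)$. For other $p$, put $\Gamma_p=(I_p,0)$.

Fix $p=m_s/2$ and $s'\ge s$. In $X^{(s')}$, let $(z,z')$ be the block of length $m_s$ containing time $1$, and let $\tau$ be the number of its terms before that time. The event $\tau\le p/100$ has probability at least $1/200$. On this event, the two halves of $\x_{2p}$ differ in at most $\tau$ places each from the cyclic shifts of $z$ and $z'$ by $\tau$. The matrix $O_s$ commutes with cyclic shifts. Hence, with conditional probability at least $1/2$,
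\[\sqrt2\,\|\Gamma_p\x_{2p}\|\le\|O_sz+z'\|+4\sqrt\tau\le\Big(\frac3{16}+\frac25\Big)\sqrt p<\sqrt p .\]
Letting $s'\to\infty$ gives $\p(\|\y_p\|^2\le p/2)\ge1/400$ for $X$. By (C), property (MP) fails. Q.e.d.

\medskip
\noindent{\bf Proof of Corollary \ref{k1}.} Only the first claim needs a calculation. If $\varphi_k=o((k\log k)^{-1/2})$, then $1/\varphi_p\ge\sqrt p$ for large $p$, and
\[\rho_p\le o(1)\sum_{\sqrt p\le k\le p}\frac1{k\log k}\to0.\]
If $\alpha=1/2$ and $\beta\le1/2$, then $1/\varphi_p\le p^{2/3}$ for large $p$, so $\liminf\rho_p\ge a^2\log(3/2)$. If $\alpha<1/2$, then $\sqrt k\,\varphi_k\to\infty$ and Theorem \ref{t1}$(b)$ gives a counterexample. Q.e.d.

\medskip
\noindent{\bf Proof of Corollary \ref{k2}.} If $k\varphi_k\to0$, then $\Psi_p=o(p)$, and (A) and \eqref{diag} give the bound as in \eqref{lln}. For the converse, take the example in Theorem \ref{t2}$(a)$ with $\gamma=1$. There $\|\y_p\|^2$ is the quadratic form of the projection $\Gamma_p^\top\Gamma_p$ in $O(p)$ variables. It has mean $p$ and vanishes with probability at least $\theta/2$ for infinitely many $p$. The last claim follows in the same way from Theorem \ref{t3}. Q.e.d.

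\end{document}
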